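# When Is the Running Residue Optimal? Tight Leaf Complexity of Tree Cascades for Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree cascade can add $m$ numbers modulo $p$ with $(m-1)p^2$ leaves by passing the running residue between layers. Is this the best use of depth? We answer this question by determining the minimum number of leaves, up to absolute constants, for every dimension, every modulus, and every error tolerance below $1/2$. Exact computation takes $\Theta(m^2p\log(1+p/m))$ leaves. At a fixed positive error, the complexity is $\Theta(mp^2)$ for $p\le\sqrt m$, and it is $m^{3/2}p$ up to explicit logarithmic factors for larger $p$. Large moduli therefore favor a different representation, in which the cascade rereads its input at decreasing resolution and stores partial sums of low-order digits. For $m\ge p\ge3$, the exact optimum is $mp^2-\Theta(p^3)$, so the running residue has the optimal leading constant when $p=o(m)$. The lower bounds allow any depth and any number of intermediate labels. Their main tool converts a cascade into one rectangle partition per class, with total perimeter controlled by the number of leaves.

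## 1 Introduction

Deep forests pass the predictions of each layer to the next, together with the original features (Zhou & Feng, 2019). Tree cascades, which have one tree per layer, already show the benefit of this design. They represent generalized parity with exponentially fewer leaves than single trees (Lyu et al., 2024). Anonymous (2026) extended the separation to modular addition, using a cascade that passes the running residue and has $(m-1)p^2$ leaves. That work also found that trained cascades recover the running residue on a constructed distribution.

These results compare one cascade with shallow models. They do not compare it with other cascades. The running residue looks hard to improve, since it is exactly the information needed about a prefix, and a single tree needs $p^2$ leaves to update it. However, every layer sees the whole input, so a cascade need not finish with one coordinate before starting another. This leads to two questions.

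*When is the running residue the most efficient representation for a cascade?*

*What replaces it when it is not?*

The answer comes from the cost of threshold splits. Reading the lowest binary digit of a coordinate takes $p$ leaves, while reading the highest takes two. In either case, the cost is multiplied by the number of states that the layer must preserve. The running residue reads at the finest resolution while holding the most states. Adding the low digits of all coordinates first avoids this combination: as the state grows, the remaining digits become cheaper to read. We show that this schedule is optimal up to a constant factor.

Our contributions are the following.

- We construct cascades that improve on the $(m-1)p^2$ bound by a factor as large as $\Theta(p/\log p)$, using only the $p$ class labels as states.
- We prove a matching lower bound for all $m,p\ge2$ and all $0\le\epsilon<1/2$. Table 1 lists the resulting regimes.
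- For $m\ge p\ge3$, we determine the exact complexity to second order as $mp^2-\Theta(p^3)$.

**Table 1:** Leaf complexity of tree cascades for $p=\Theta(m^a)$ with fixed $a$. The last two rows follow from Theorems 5 and 6.

| | $0\le a\le 1/2$ | $1/2<a\le1$ | $a>1$ |
|---|---|---|---|
| Anonymous (2026) | $O(mp^2)$ | $O(mp^2)$ | $O(mp^2)$ |
| Zero error | $\Theta(mp^2)$ | $\Theta(mp^2)$ | $\Theta(m^2p\log m)$ |
| Fixed $\epsilon\in(0,1/2)$ | $\Theta(mp^2)$ | $\Theta(m^{3/2}p\log m\sqrt{\log\log m})$ | $\Theta(m^{3/2}p\log m\sqrt{\log\log m})$ |

## 2 Related Work

**Expressiveness of tree cascades.** Lyu et al. (2024) gave cascades of size $O(mp)$ for generalized parity. They also simulated a tree by a cascade that isolates one rectangle at a time, and we use the same chain of splits in Lemma 13. Anonymous (2026) introduced the setting studied here. The lower bounds in both papers concern single trees and forests. To our knowledge, no lower bound for cascades on modular addition was known beyond the $\Omega(mp)$ obtained by counting thresholds.

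**Branching programs.** A cascade resembles a branching program with threshold queries and unlimited rereading. For symmetric Boolean functions, the classical lower bounds are only slightly superlinear (Alon & Maass, 1988), and a single threshold or congruence test has nearly linear size (Sinha & Thathachar, 1997). Our bounds use the need to distinguish all $p$ outputs. Cook et al. (2012) also exploited many-valued outputs, using state sequences for tree evaluation. Counting disjoint cuts, which underlies Theorem 7, goes back to Moore & Shannon (1956). We work directly with leaves, because a layer may test the input before the state and thereby share tests between states.

**Rectangle partitions and sums.** Lingas et al. (1982) studied rectangle partitions of minimum edge length. Isolating the diagonal of a $p\times p$ board is known to need total perimeter $\Theta(p\log p)$ (IMO Shortlist, 2009). The geometric part of our proof is a high-dimensional, error-tolerant version of that fact. Our construction uses ordinary column addition. What is new is its leaf count and its optimality among all cascades.

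## 3 Preliminaries

We follow the setting of Anonymous (2026). Let $m,p\ge2$, $[p]=\{1,\dots,p\}$, and $[p]_0=\{0,\dots,p-1\}$. The input space $\mathcal X=[p]_0^m$ carries the uniform measure $\mu$. The target and the risk are

$$c(x)=\|x\|_1\bmod p,\qquad R(h)=\Pr_{x\sim\mu}[h(x)\ne c(x)].$$

A *rectangle* is a product of nonempty integer intervals. The length of a side is its number of integers.

**Definition 1 (Trees).** Each internal node of a tree compares one coordinate with a threshold, and each leaf has a label in $[p]_0$. The number of leaves is denoted by $L(\cdot)$.

**Definition 2 (Tree cascades).** A cascade $h$ is a finite sequence of trees $h_1,\dots,h_D$. It computes the states $s_1=h_1(x)$ and $s_d=h_d(x,s_{d-1})$, and outputs $s_D$. Its leaf complexity is $L(h)=\sum_dL(h_d)$. The class of cascades of all depths is $\mathcal H_{\rm C}$.

**Definition 3 (Approximation complexity).** We write $\mathcal C(\mathcal H_{\rm C},\epsilon)=\min\{L(h): h\in\mathcal H_{\rm C},\ R(h)\le\epsilon\}$.

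The following parameter measures how many carry values a cascade has to provide for.

**Definition 4 (Carry range).** For $0\le\epsilon<1/2$, define

$$\Lambda=\ln\Big(e+\frac p{\sqrt m}\Big),\qquad \tau=\min\Big\{m,\ \ln\frac\Lambda\epsilon\Big\},\qquad \sigma=\sqrt{m\tau},$$

where $\tau=m$ if $\epsilon=0$. We call $\sigma$ the carry range.

Note that $\tau\ge\ln2$ and $1<\sigma\le m$.

## 4 Main Results

Subsections 4.1 and 4.2 give matching upper and lower bounds. Subsection 4.3 sharpens both for exact representation.

### 4.1 Approximation Complexity Upper Bound for Tree Cascades

The $j$-th binary digit of a coordinate is constant on intervals of length $2^j$. A cascade that adds digits from low to high can therefore offset its growing state by using coarser splits.

**Theorem 5.** *For all $m,p\ge2$ and $0\le\epsilon<1/2$,*

$$\mathcal C(\mathcal H_{\rm C},\epsilon)\le 24\,mp\,\sigma\ln(1+p/\sigma).$$

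Theorem 5 improves on the running residue once $p$ is large compared with $\sigma$. For instance, two numbers can be added exactly with $O(p\log p)$ leaves, although one tree needs $p^2$.

The construction makes one pass over the coordinates for each digit. During pass $j$, the partial sum stays in a window of $O(2^j\sigma)$ integers, except on rare inputs. Each layer reads $O(p/2^j)$ intervals and so has $O(\sigma p)$ leaves. After about $\log_2(p/\sigma)$ passes, the window is comparable to $p$. One more pass then adds all remaining digits modulo $p$. Appendix B contains the proof.

### 4.2 Approximation Complexity Lower Bound for Tree Cascades

A general cascade may choose coordinates adaptively, encode its states arbitrarily, and recompute what it has discarded. None of this saves more than a constant factor.

**Theorem 6.** *For all $m,p\ge2$ and $0\le\epsilon<1/2$,*

$$\mathcal C(\mathcal H_{\rm C},\epsilon)\ge 10^{-10}\,mp\,\sigma\ln(1+p/\sigma).$$

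*The bound remains valid if intermediate layers may use arbitrarily many labels.*

The constant is not optimized. Together, Theorems 5 and 6 give

$$\mathcal C(\mathcal H_{\rm C},\epsilon)=\Theta\big(mp\,\sigma\ln(1+p/\sigma)\big)$$

uniformly in all three parameters. At zero error, the running residue has optimal order if and only if $p=O(m)$. At a fixed positive error, this holds if and only if $p=O(\sqrt m)$. Even the factor $\sqrt{\log\log m}$ in Table 1, which enters the construction through a union bound over digits, is necessary.

The proof has three steps. First, we fix a class $r$ and follow the cascade backward from that output. This gives a rectangle partition $\mathcal P_r$ whose cells determine whether the output is $r$. On a given input, each leaf leads to only one class. The $p$ partitions consequently share a single perimeter budget proportional to $L(h)$.

Second, we show that a rectangle with many long sides cannot contain many points whose residue is close to $r$ without also containing points of residue $r$. Such a rectangle causes errors whether it accepts or rejects $r$.

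Third, we sum over the rectangles. Roughly, cells at distance $\Delta$ from residue $r$ must have many sides of length $O(1+\Delta/\sigma)$. Summing their perimeters over $\Delta$ gives a harmonic series, which accounts for the logarithm. Appendix C contains the proof.

### 4.3 Sharp Bounds for Exact Representation

The preceding bounds leave open whether a small modulus permits a constant-factor saving. The next theorem rules this out.

**Theorem 7.** *For all $m\ge2$ and $p\ge3$,*

$$(m-p+1)\,p^2\ \le\ \mathcal C(\mathcal H_{\rm C},0)\ \le\ \Big(m-\frac{\min\{m,p\}}{1024}\Big)p^2 .$$

Thus no cascade improves on the running residue by more than the cost of $p-2$ of its layers. As $m\to\infty$ with $p\ge3$, the ratio of the optimum to $(m-1)p^2$ tends to one if and only if $p=o(m)$.

For the lower bound, we raise coordinates of an input by one, one at a time. Within $p$ steps, the output must switch to any prescribed class $r$. This requires entering the rectangle of a leaf that leads to $r$. Different classes need different leaves, so many leaf rectangles lie next to each input. A weighted average over inputs gives the bound. Appendix D contains the proof.

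## 5 Finite-Domain Examples

The savings already appear on small domains. The counts below are calculated directly, and no models were trained.

Take $m=2$ and $p=8$. A first layer computes $x_1\bmod2$ with 8 leaves. A second adds $x_2$ modulo 8 with 16 leaves. A third adds $2\lfloor x_1/2\rfloor$ modulo 8 with 32 leaves. The total is 56, compared with 64 for the running residue.

More generally, choose integers with $q_{-1}=q_0=1$, $q_{d-2}\mid q_d$, and $q_{D-1}=q_D=p$. The layers alternate between the two coordinates. Layer $d$ adds $(x_i\bmod q_d)-(x_i\bmod q_{d-2})$ modulo $p$, which takes $\min\{p,\,q_{d-1}+q_{d-2}-1\}\cdot p/q_{d-2}$ leaves.

**Table 2:** Leaf counts of exact cascades for $m=2$. These are upper bounds on the optimum.

| $p$ | $(q_1,\dots,q_D)$ | Digit cascade | Running residue |
|---|---|---|---|
| 8 | (2, 8, 8) | 56 | 64 |
| 64 | (4, 16, 64, 64) | 880 | 4,096 |
| 1,024 | (4, 16, 64, 256, 1024, 1024) | 24,240 | 1,048,576 |

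In the opposite regime, take $m=100$ and $p=8$. The running residue uses 6,336 leaves, and Theorem 7 shows that every exact cascade needs at least 5,952.

## 6 Conclusion and Future Work

**Conclusion.** We determined the leaf complexity of tree cascades for modular addition up to absolute constants. The running residue is optimal in order when the modulus is at most a constant multiple of the carry range. Beyond that point, it is cheaper to read fine information while the state is still small.

**Future work** includes finding the leading constant for large moduli and for positive error. Our results concern representation only. Whether layerwise training can discover the digit representation remains open.

## References

Noga Alon and Wolfgang Maass. Meanders and their applications in lower bounds arguments. *Journal of Computer and System Sciences*, 37:118–129, 1988.

Anonymous. Depth separations for multi-class tree cascades via modular addition. Under review for ICLR 2027, 2026.

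Sergey Bobkov, Arnaud Marsiglietti, and James Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. *Combinatorics, Probability and Computing*, 31(1), 2022.

Stephen Cook, Pierre McKenzie, Dustin Wehr, Mark Braverman, and Rahul Santhanam. Pebbles and branching programs for tree evaluation. *ACM Transactions on Computation Theory*, 3(2), 2012. arXiv:1005.2642.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

IMO Shortlist. Problem C4. *Shortlisted problems of the 50th International Mathematical Olympiad*, 2009.

Julian Keilson and Hans Gerber. Some results for discrete unimodality. *Journal of the American Statistical Association*, 66:386–389, 1971.

Andrzej Lingas, Ron Y. Pinter, Ronald L. Rivest, and Adi Shamir. Minimum edge-length partitioning of rectilinear polygons. In *20th Allerton Conference*, pp. 53–63, 1982.

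Shen-Huan Lyu, Jin-Hui Wu, Qin-Cheng Zheng, and Baoliu Ye. The role of depth, width, and tree size in expressiveness of deep forest. In *ECAI*, pp. 2042–2049, 2024. arXiv:2407.05108.

Edward F. Moore and Claude E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

Rakesh K. Sinha and Jayram S. Thathachar. Efficient oblivious branching programs for threshold and mod functions. *Journal of Computer and System Sciences*, 55(3):373–384, 1997.

Zhi-Hua Zhou and Ji Feng. Deep forest. *National Science Review*, 6(1):74–86, 2019.

## A Preliminaries

**Table 3:** Notation used in the proofs.

| Notation | Description |
|---|---|
| $\Phi(z)$ | the function $z\ln(1+p/z)$ for $z>0$ |
| $[a_i,b_i]$ | the $i$-th side of the rectangle under discussion |
| $\ell_i,\ \lambda_i$ | its length $b_i-a_i+1$ and relative length $\ell_i/p$ |
| $B_u\times Q_u$ | the set of input–state pairs sent to leaf $u$ by its own tree |
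| $\mathcal L_r(x)$ | the leaves that lead to output $r$ on input $x$ |

The function $\Phi$ is increasing and satisfies $\Phi(z)\le p$ and $\Phi(z/3)\ge\Phi(z)/3$.

A mass function $q$ on $\mathbb Z$ is *log-concave* if its support is an interval and $q(s)^2\ge q(s-1)q(s+1)$ for all $s$. Such a function is unimodal. We quote three standard facts.

**Lemma 8.**

1. *(Hoeffding, 1963.) For independent $X_1,\dots,X_m\in[0,1]$ and $t>0$, we have $\Pr[\max_{i}|\sum_{l\le i}(X_l-\mathbb EX_l)|\ge t]\le2e^{-2t^2/m}$.*
2. *(Keilson & Gerber, 1971.) A convolution of log-concave mass functions is log-concave.*
3. *(Paley–Zygmund inequality.) If $W\ge0$ and $0<\mathbb EW^2<\infty$, then $\Pr[W\ge\mathbb EW/4]\ge\frac9{16}(\mathbb EW)^2/\mathbb EW^2$.*

For a mass function $q$, write $\bar q(s)=\sum_{j\in\mathbb Z}q(s+jp)$. The first bound below is known with a better constant (Bobkov et al., 2022). We include a short proof.

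**Lemma 9.** *Let $q$ be log-concave with maximum $M$ and variance $v>0$. Then $M\le26/\sqrt v$, and $|\bar q(s)-1/p|\le M$ for every $s$.*

*Proof.* Translate so that $q(0)=M$, and let $w=\lceil2/M\rceil\le3/M$. Unimodality gives $q(\pm w)\le1/(w+1)\le M/2$. Log-concavity then gives $q(\pm jw)\le2^{-j}M$. Hence

$$v\le\sum_ss^2q(s)\le2Mw^3\sum_{j\ge0}(j+1)^22^{-j}=24Mw^3\le648/M^2 .$$

For the second bound, each set $I_y=\{s:q(s)>y\}$ is an interval. The number of its elements in a residue class differs from $|I_y|/p$ by at most one. Integrate over $0<y<M$. □

**Lemma 10.** *Let $\delta,k\ge2$ and $1\le n\le k$ be integers, and let $\rho=\sqrt{kn}$. Let $S$ be a sum of $k$ independent variables, each uniform on an integer interval with length in $[\delta,2\delta)$. Its mass function $q$ satisfies:*

1. *$|\bar q(s+1)-\bar q(s)|\le2\cdot181^2/(k\delta^2)$ for every $s$.*
2. *$q(s)\ge14^{-n}/(4\delta\rho)$ for every integer $s$ with $|s-\mathbb ES|\le\delta\rho/12$.*

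*Proof.* A summand with interval length $\ell$ has variance $(\ell^2-1)/12\in[\delta^2/16,\delta^2/3]$.

For the first claim, split the summands into two groups, each of size at least $k/3$. Let $q_1,q_2$ be the mass functions of the two sums. By Lemmas 8 and 9, both have maximum at most $M=181/(\delta\sqrt k)$. The increments of $q_1$ sum to zero, so

$$\bar q(s+1)-\bar q(s)=\sum_j\big(q_1(j+1)-q_1(j)\big)\big(\bar q_2(s-j)-1/p\big).$$

By unimodality, the absolute increments of $q_1$ sum to at most $2M$. Lemma 9 therefore bounds the absolute value of the right side by $2M^2$.

For the second claim, split the summands into $n$ groups with sizes in $[k/(2n),2k/n]$. Let $Y$ be the centered sum of one group and $v$ its variance. Then

$$\frac{\delta\rho}{6n}\le\sqrt v\le\frac{\delta\rho}n .$$

Each centered summand $X$ satisfies $X^2\le(\ell-1)^2/4\le3\,\mathbb EX^2$. Thus $\mathbb EX^4\le3(\mathbb EX^2)^2$, and independence gives $\mathbb EY^4\le3v^2$. The Paley–Zygmund inequality yields $\Pr[|Y|\ge\sqrt v/2]\ge3/16$, and Markov's inequality yields $\Pr[|Y|>3\sqrt v]\le1/27$. Since $Y$ is symmetric,

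$$\Pr\big[\sqrt v/2\le Y\le3\sqrt v\big]\ge\tfrac12\big(\tfrac3{16}-\tfrac1{27}\big)\ge\tfrac1{14}.$$

The groups are independent, so $S-\mathbb ES\in[\delta\rho/12,\,3\delta\rho]$ with probability at least $14^{-n}$. At most $4\delta\rho$ values of $S$ lie in this range, and one of them has mass at least $14^{-n}/(4\delta\rho)$. The claim follows because $q$ is unimodal and symmetric about $\mathbb ES$. □

We next describe the backward view of a cascade $h$. Leaves with empty regions are ignored. Every other leaf $u$ has a region $B_u\times Q_u$, where $B_u\subseteq\mathcal X$ is a rectangle and $Q_u$ is a set of states. The first layer receives a fixed dummy state.

A leaf $u$ *leads to $r$ on $x$* if feeding its label to the later layers, with input $x$, produces the output $r$. A leaf in the last layer leads to its own label. This definition does not require that $x$ reaches $u$. For each $x$, the sets $\mathcal L_r(x)$, $r\in[p]_0$, are disjoint.

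**Lemma 11.** *Let $x,y\in\mathcal X$ and $r\in[p]_0$.*

1. *If $y\in B_u\Rightarrow x\in B_u$ for all $u\in\mathcal L_r(x)$, then $\mathcal L_r(y)\subseteq\mathcal L_r(x)$, and $h(y)=r\Rightarrow h(x)=r$.*
2. *If $y\in B_u\Leftrightarrow x\in B_u$ for all $u\in\mathcal L_r(x)$, then $\mathcal L_r(y)=\mathcal L_r(x)$, and $h(y)=r\Leftrightarrow h(x)=r$.*

*Proof.* We use downward induction on the layer. In the last layer, membership in $\mathcal L_r(z)$ does not depend on the input $z$. A leaf $u$ in layer $d<D$ belongs to $\mathcal L_r(z)$ exactly when some leaf $v$ in layer $d+1$ satisfies

$$v\in\mathcal L_r(z),\qquad z\in B_v,\qquad \operatorname{label}(u)\in Q_v .$$

Under the first hypothesis, a witness $v$ for $z=y$ lies in $\mathcal L_r(x)$ by induction. Hence $x\in B_v$, and $v$ is a witness for $z=x$. Under the second hypothesis, the two inputs have the same witnesses. Finally, $h(z)=r$ exactly when some first-layer leaf $v\in\mathcal L_r(z)$ has $z\in B_v$. The same reasoning then gives the claims about $h$. □

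Neither this lemma nor the lower-bound proofs use any bound on the number of states.

## B Complete Proofs for Theorem 5

**Lemma 12.** *If $p\ge8\sigma$, then $\mathcal C(\mathcal H_{\rm C},\epsilon)\le16\,mp\,\sigma\log_2(p/\sigma)$.*

*Proof.* Let $J=\lfloor\log_2(p/(4\sigma))\rfloor\ge1$, and let $\operatorname{bit}_j(t)=\lfloor t/2^j\rfloor\bmod2$. For $0\le j<J$ and $i\in[m]$, define

$$s_{j,i}(x)=\sum_{l=1}^m(x_l\bmod2^j)+2^j\sum_{l=1}^i\operatorname{bit}_j(x_l).$$

Let $W_{j,i}$ be the set of integers within distance $2\sigma(2^{j+1}-1)$ of $\mathbb Es_{j,i}$. Then $1\le|W_{j,i}|\le2^{j+3}\sigma\le p$, so the elements of $W_{j,i}$ can be encoded by labels in $[p]_0$.

**Step 1: construction.** Use one layer for each pair $(j,i)$, in lexicographic order, starting from the value zero. Layer $(j,i)$ decodes its state, adds $2^j\operatorname{bit}_j(x_i)$, and outputs the code of the result in $W_{j,i}$. If the result lies outside $W_{j,i}$, it outputs an arbitrary valid code. The tree splits on the state and then on $\lfloor x_i/2^j\rfloor$. It has at most $2^{j+3}\sigma\lceil p/2^j\rceil\le16\sigma p$ leaves.

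Append $m$ further layers, of which the $i$-th adds $2^J\lfloor x_i/2^J\rfloor$ modulo $p$. The first of them also decodes its state. Each has at most $p\lceil p/2^J\rceil\le p(8\sigma+1)\le16\sigma p$ leaves. There are $m(J+1)\le m\log_2(p/\sigma)$ layers in total, which gives the stated size.

**Step 2: risk.** Suppose that

$$\Big|\sum_{l\le i}\big(\operatorname{bit}_j(x_l)-\mathbb E\operatorname{bit}_j(x_l)\big)\Big|\le2\sigma\quad\text{for all }0\le j<J,\ i\in[m].\tag{1}$$

Summing over digits shows that every $s_{j,i}(x)$ lies in $W_{j,i}$. The output is then $c(x)$.

If $\tau=m$, then $\sigma=m$ and Eq. (1) always holds. Otherwise $e^{-\tau}=\epsilon/\Lambda\le1/2$. Since $J\le\log_2(p/\sqrt m)\le2\Lambda$, Lemma 8 and a union bound over $j$ show that Eq. (1) fails with probability at most

$$2Je^{-8\tau}\le4\Lambda\cdot2^{-7}\cdot\epsilon/\Lambda\le\epsilon.\qquad\square$$

**Proof of Theorem 5.** If $p\ge8\sigma$, apply Lemma 12 and $16/\ln2<24$. Otherwise $\Phi(\sigma)\ge\Phi(p/8)\ge p/4$. In this case the running residue, with $m-1$ layers of $p^2$ leaves, has size at most $4mp\,\Phi(\sigma)$. □

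## C Complete Proofs for Theorem 6

Let $\psi(t)=\min\{t,p-t\}$, and let $e_i$ be the $i$-th unit vector. Give the grid edge $\{x,x+e_i\}$ the weight $\psi(x_i+1)/p$. For a partition $\mathcal P$ of $\mathcal X$, let $\operatorname{Per}(\mathcal P)$ be $p^{-m}$ times the total weight of the edges whose endpoints lie in different cells. If the cells are rectangles, counting these edges from both sides gives

$$2\operatorname{Per}(\mathcal P)=\sum_{K\in\mathcal P}\mu(K)\kappa(K),\qquad\kappa(K)=\sum_{i=1}^m\frac{\psi(a_i)+\psi(b_i+1)}{p\,\ell_i}.\tag{2}$$

The following lemma holds for every cascade, whatever function it computes.

**Lemma 13.** *For every cascade $h$, there are partitions $\mathcal P_0,\dots,\mathcal P_{p-1}$ of $\mathcal X$ into rectangles such that $\mathbb I\{h(x)=r\}$ is constant on each cell of $\mathcal P_r$, and*

$$\sum_{r=0}^{p-1}\operatorname{Per}(\mathcal P_r)\le\frac{L(h)}p .$$

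*Proof.* Let $u$ be a leaf with $B_u=\prod_i[a_i,b_i]$. Classify each point outside $B_u$ by the first coordinate $i$ with $x_i\notin[a_i,b_i]$, and by whether $x_i<a_i$ or $x_i>b_i$. Together with $B_u$, these classes form a rectangle partition $\mathcal F_u$.

This partition cuts the edge $\{x,x+e_i\}$ exactly when $x_i\in\{a_i-1,b_i\}$ and $x_j\in[a_j,b_j]$ for all $j<i$. Since $\psi(a_i)+\psi(b_i+1)\le p-\ell_i$, we obtain the telescoping bound

$$\operatorname{Per}(\mathcal F_u)\le\frac1p\sum_{i=1}^m(1-\lambda_i)\prod_{j<i}\lambda_j\le\frac1p .\tag{3}$$

Let $F_u(x)$ be the cell of $\mathcal F_u$ containing $x$, and define the rectangle

$$K_r(x)=\bigcap_{u\in\mathcal L_r(x)}F_u(x),$$

where an empty intersection is $\mathcal X$. If $y\in K_r(x)$, the second part of Lemma 11 gives $\mathcal L_r(y)=\mathcal L_r(x)$, and hence $K_r(y)=K_r(x)$. These rectangles therefore form a partition $\mathcal P_r$. By the same lemma, $\mathbb I\{h=r\}$ is constant on its cells.

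If $\mathcal P_r$ cuts $\{x,x+e_i\}$, then so does $\mathcal F_u$ for some $u\in\mathcal L_r(x)$. Different classes $r$ give different leaves $u$. Summing over edges gives $\sum_r\operatorname{Per}(\mathcal P_r)\le\sum_u\operatorname{Per}(\mathcal F_u)$, and Eq. (3) finishes the proof. □

We next bound how much of a rectangle can lie near a given residue. Define $\Delta_r(x)=(r-c(x))\bmod p\in[p]_0$.

**Lemma 14.** *Let $\delta,k\ge2$ and $1\le n\le k$ be integers. Set*

$$\rho=\sqrt{kn},\qquad Z=\sum_{t=0}^{p-1}\frac1{\rho+t},\qquad A_n=\begin{cases}0,&n\le24,\\4n\,14^n,&n\ge25.\end{cases}$$

*Let $x$ be uniform on a rectangle with at least $k$ sides of length at least $\delta$. Then for every $r$,*

$$\mathbb E\frac1{\rho+\Delta_r(x)}\le(Z+A_n)\Pr[c(x)=r]+\frac{10^5}{\rho\delta}.$$

*Proof.* Cut $k$ of the long sides into intervals with lengths in $[\delta,2\delta)$, and cut all other sides into single points. The inequality is preserved under mixtures, so it suffices to prove it on each resulting piece. On such a piece, Lemma 10 applies to $S=\|x\|_1$. Write $\Delta=\Delta_r(x)$, $H_1=\delta\rho/n$, and $H_2=\delta\rho/24$. Note that $\Pr[\Delta=t]=\bar q(r-t)$ for $t\in[p]_0$. We consider three ranges, which cover all values of $\Delta$.

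- **Range $\Delta\le H_1$.** The first part of Lemma 10 gives $\bar q(r-t)\le\bar q(r)+2\cdot181^2\,t/(k\delta^2)$. This range thus contributes at most
$$Z\bar q(r)+\frac{2\cdot181^2H_1}{k\delta^2}=Z\bar q(r)+\frac{2\cdot181^2}{\rho\delta}.$$

- **Range $\Delta>H_2$.** This range contributes at most $24/(\rho\delta)$.

- **Range $H_1<\Delta\le H_2$.** This range is empty for $n\le24$. For $n\ge25$, we claim that
$$\Pr[\Delta\le H_2]\le4\delta\rho\,14^n\,\bar q(r)+\frac{192}n .\tag{4}$$
If an integer congruent to $r$ lies within $2H_2$ of $\mathbb ES$, the first term is at least one by the second part of Lemma 10. Otherwise, since $S+\Delta\equiv r\pmod p$, the event $\Delta\le H_2$ forces $|S-\mathbb ES|>H_2$. Chebyshev's inequality bounds its probability by $k\delta^2/(3H_2^2)=192/n$. This proves Eq. (4). Dividing it by $H_1$ bounds the contribution of this range by $A_n\bar q(r)+192/(\rho\delta)$.

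Adding the contributions and using $2\cdot181^2+216<10^5$ proves the lemma. □

**Lemma 15.** *If $R(h)<1/2$, then $L(h)\ge mp/3$.*

*Proof.* Suppose that $h$ uses $t_i$ distinct thresholds on coordinate $i$. On each line in direction $i$, the output is constant on each of $t_i+1$ intervals, while the target takes $p$ distinct values. The accuracy is thus at most $(t_i+1)/p$, so $t_i\ge\lfloor p/2\rfloor\ge p/3$. A cascade has more leaves than internal nodes, and hence $L(h)\ge\sum_it_i$. □

**Proof of Theorem 6.** Let $h$ have $L$ leaves and risk at most $\epsilon$. Take the partitions $\mathcal P_r$ from Lemma 13.

**Step 1: choice of parameters.** Set

$$k=\lfloor m/2\rfloor+1,\qquad n=\big\lceil\min\{\tau/4,\ p^2/m\}\big\rceil .$$

Then $2\le k\le m$ and $1\le n\le k$. Define $\rho$, $Z$, and $A_n$ as in Lemma 14. We have $Z\ge\ln(1+p/\rho)$ and $\rho\ge\min\{\sigma/3,p/2\}$. Since $\Phi(p/2)\ge p/2\ge\Phi(\sigma)/2$, it follows that

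$$\rho Z\ge\Phi(\rho)\ge\Phi(\sigma)/3 .\tag{5}$$

We also claim that

$$\tfrac43\,\epsilon A_n\le Z/8 .\tag{6}$$

Only $n\ge25$ needs attention. In this case $\rho^2\le mn\le2p^2$, so $Z\ge1/2$. From $p/\sqrt m\le\sqrt n\,p/\rho$, we get

$$\Lambda\le1+\tfrac12\ln n+\ln(1+p/\rho)\le n+Z\le3nZ .$$

Moreover, $\epsilon\le\Lambda e^{-\tau}$ and $\tau>4(n-1)$. Therefore

$$\tfrac43\,\epsilon A_n\le16e^4n^2(14/e^4)^nZ\le Z/8,$$

where the last inequality uses $n\ge25$ and $14/e^4<0.26$.

**Step 2: thin cells have large perimeter.** For a rectangle $K$, let $\delta(K)$ be its $k$-th largest side length. At least $m/2$ of its sides have length at most $\delta(K)$.

Call a coordinate of $x$ *extreme* if $\psi(x_i+1/2)<p/192$. For $y>0$, at most $2y$ nonnegative integers $t$ satisfy $t+1/2<y$. A uniform coordinate is therefore extreme with probability at most $1/48$. Call $x$ *central* if it has fewer than $m/4$ extreme coordinates. By Markov's inequality, the central points have measure at least $11/12$.

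Let $\mathcal G$ be the set of pairs $(r,K)$ such that $K\in\mathcal P_r$ contains a central point. Take such a pair with $\delta(K)\le p/2$, and a central $x\in K$. At least $m/4$ coordinates are not extreme and have $\ell_i\le\delta(K)$. Each of them satisfies

$$\psi(a_i)+\psi(b_i+1)\ge p/192 .$$

Indeed, if $[a_i,b_i+1]$ lies on one side of $p/2$, the sum is at least $\psi(x_i+1/2)$. Otherwise it equals $p-\ell_i\ge p/2$. Hence $\kappa(K)\ge m/(768\,\delta(K))$.

Including the cells with $\delta(K)>p/2$, every pair in $\mathcal G$ thus satisfies $1/\delta(K)\le768\,\kappa(K)/m+2/p$. The cells of all $p$ partitions have total measure $p$. Eq. (2) and Lemmas 13 and 15 now give

$$\sum_{(r,K)\in\mathcal G}\frac{\mu(K)}{\delta(K)}\le\frac{1536L}{mp}+2\le\frac{1542L}{mp}.\tag{7}$$

**Step 3: thick cells contain few points of their own class.** We show that

$$\sum_r\ \sum_{K\in\mathcal P_r:\ \delta(K)\ge4}\mu\{x\in K:c(x)=r\}\le\tfrac43\,\epsilon .\tag{8}$$

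First consider the pairs $(r,K)$ with $h\ne r$ on $K$. Every point counted is misclassified, and it is counted only for $r=c(x)$. These pairs contribute at most $\epsilon$.

The cells with $h=r$ on $K$ are pairwise disjoint, even across different $r$. Each has a side of length at least four, so at most a quarter of its points have residue $r$. Its correctly classified points thus number at most a third of its misclassified points. These pairs contribute at most $\epsilon/3$.

**Step 4: summation.** For each $x$, the values $\Delta_r(x)$ run through $[p]_0$ as $r$ varies. Counting only central points gives

$$\frac{11}{12}Z\le\sum_{(r,K)\in\mathcal G}\mu(K)\,\mathbb E_{x\in K}\frac1{\rho+\Delta_r(x)} .$$

If $\delta(K)\ge4$, we bound the expectation by Lemma 14. If $\delta(K)\le3$, we bound it by $1/\rho\le3/(\rho\,\delta(K))$. Eqs. (7) and (8) then yield

$$\frac{11}{12}Z\le\frac43\epsilon(Z+A_n)+\frac{1542\cdot10^5L}{mp\rho}\overset{\rm(a)}\le\frac23Z+\frac18Z+\frac{1542\cdot10^5L}{mp\rho},$$

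where (a) uses $\epsilon<1/2$ and Eq. (6). Rearranging and applying Eq. (5), we conclude that

$$L\ge\frac{mp\,\rho Z}{8\cdot1542\cdot10^5}\ge10^{-10}\,mp\,\Phi(\sigma).\qquad\square$$

## D Complete Proofs for Theorem 7

Let $x\in\mathcal X$ and $T\subseteq\{i:x_i\le p-2\}$. A leaf $u$ is *above* $(x,T)$ if $x\notin B_u$ and $x+\sum_{i\in E}e_i\in B_u$ for some $E\subseteq T$. For $T\subseteq\{i:x_i\ge1\}$, we define *below* in the same way, with subtraction in place of addition.

**Lemma 16.** *If $R(h)=0$, then at least $p|T|-p(p-1)/2$ leaves are above $(x,T)$. The same bound holds for the leaves below $(x,T)$.*

*Proof.* Fix $r$, and choose $t\in[p]$ with $t\equiv r-c(x)\pmod p$. We claim that at least $|T|-t+1$ leaves of $\mathcal L_r(x)$ are above $(x,T)$.

Suppose that there are at most $|T|-t$. For each such leaf $u$, choose a coordinate in which $x$ lies outside the corresponding side of $B_u$, and delete that coordinate from $T$. At least $t$ coordinates remain. Raise $t$ of them by one, one at a time, to obtain inputs $x=x^0,x^1,\dots,x^t$.

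Let $u\in\mathcal L_r(x)$. If $x\notin B_u$, then no $x^j$ lies in $B_u$, because either $u$ is not above $(x,T)$ or a violated coordinate is never raised. If $x\in B_u$ and $x^{j+1}\in B_u$, then $x^j\in B_u$, because $B_u$ is a rectangle. In both cases,

$$x^{j+1}\in B_u\ \Rightarrow\ x^j\in B_u .$$

Induction on $j$ with the first part of Lemma 11 gives $\mathcal L_r(x^{j+1})\subseteq\mathcal L_r(x^j)\subseteq\mathcal L_r(x)$, and also $h(x^{j+1})=r\Rightarrow h(x^j)=r$. However, $c(x^t)=r$ and $c(x^{t-1})\ne r$. This contradicts $R(h)=0$ and proves the claim.

The sets $\mathcal L_r(x)$ are disjoint, so summing over $r$ gives the first statement. The second follows by lowering coordinates and taking $t\equiv c(x)-r\pmod p$. □

Now draw $x$ uniformly, and draw two sets using independent choices for each coordinate:

- If $x_i\le p-2$, put $i$ in $T^+$ with probability $(x_i+1)/(p-1)$.
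- If $x_i\ge1$, put $i$ in $T^-$ with probability $(p-x_i)/(p-1)$.

Then $\mathbb E|T^+|=\mathbb E|T^-|=m/2$.

**Lemma 17.** *For $p\ge3$, every leaf $u$ satisfies*

$$\Pr[u\text{ is above }(x,T^+)]+\Pr[u\text{ is below }(x,T^-)]\le1/p .$$

*Proof.* The leaf is above $(x,T^+)$ exactly when $x\notin B_u$ and, for each $i$, either $x_i\in[a_i,b_i]$ or both $x_i=a_i-1$ and $i\in T^+$. The description of below is symmetric. The two probabilities are therefore

$$\prod_i(\lambda_i+\alpha_i)-\prod_i\lambda_i\qquad\text{and}\qquad\prod_i(\lambda_i+\beta_i)-\prod_i\lambda_i,$$

where $\alpha_i=\frac{a_i}{p(p-1)}$ and $\beta_i=\frac{p-1-b_i}{p(p-1)}$. Note that $\alpha_i+\beta_i=(1-\lambda_i)/(p-1)$. Expanding the products shows that the sum of the two probabilities is at most

$$G(\lambda)=\prod_i\Big(\lambda_i+\frac{1-\lambda_i}{p-1}\Big)-\prod_i\lambda_i .$$

The function $G$ is affine in each variable, so its maximum on $[1/p,1]^m$ is attained at a vertex. At a vertex with $j$ coordinates equal to $1/p$, its value is $(2^j-1)/p^j$. This is at most $1/p$ for every $j\ge0$ when $p\ge3$. □

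**Proof of Theorem 7.** Let $h$ be an exact cascade with $L$ leaves. Consider the expected number of leaves above $(x,T^+)$ plus the expected number below $(x,T^-)$. Lemma 16 bounds this quantity from below by $pm-p(p-1)$, and Lemma 17 bounds it from above by $L/p$. Hence $L\ge(m-p+1)p^2$.

For the upper bound, let $w=\min\{m,p\}$. If $w<512$, the running residue suffices. Otherwise let $m_0=\lfloor w/256\rfloor$, so that $m_0\ge\max\{2,w/512\}$ and $p/m_0\ge256$. Apply Lemma 12 with zero error to the first $m_0$ coordinates. Since $(\log_2y)/y\le1/32$ for $y\ge256$, their residue is computed with at most

$$16\,m_0^2\,p\log_2(p/m_0)\le m_0p^2/2$$

leaves. Each remaining coordinate is then added with $p^2$ leaves. The total is at most $(m-m_0/2)p^2\le(m-w/1024)p^2$. □
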